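# UNLABELED POSITIVE PAIRS IDENTIFY UNPERTURBED CELLULAR PROGRAMS ABOVE A SHARP MINIMAX THRESHOLD

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Contrastive guarantees for separating background programs from perturbation responses assume labeled positive pairs: a control cell and a perturbed cell known to share their background. We determine how far this assumption can be weakened. We study $N$ control and $N$ perturbed cells that contain $K$ exact positive pairs in unknown positions. The latent model is linear Gaussian, with fixed invariant and responsive dimensions $d_\iota$ and $d_\nu$. The decoder is a noiseless bi-Lipschitz map of $\mathbb R^d$, $d=d_\iota+d_\nu$, with Hölder smoothness $s>1$. Set
$$\kappa=\min\Big\{\frac{2d_\nu}{d},\ \frac{2d}{d+s\,d_\iota}\Big\}.$$
The invariant block can be estimated consistently once $K$ exceeds $N^\kappa$ by a polylogarithmic factor. Our main result is a matching lower bound, valid when $d_\iota\ge2$ and the background has no edges into the responsive block. If $K$ is a polylogarithmic factor below $N^{\min(\kappa,1)}$, no estimator is uniformly consistent, even with the population distribution of every condition known. In the same setting we locate the threshold for recovering the pairs themselves, which can be polynomially higher. For a fully paired but shuffled sample and $s\le2$, polynomial rates are attainable if $d_\iota>d_\nu$ and unattainable if $d_\iota<d_\nu$.

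## 1 INTRODUCTION

A single-cell expression profile mixes the response to a perturbation with background programs that the perturbation leaves unchanged. The cDAG-VAE paper (Anonymous), our source, separates the two by aligning the codes of control and perturbed cells. Its Theorem 3.1 identifies the invariant block from *positive pairs*, whose members have the same background. We call such cells *sisters*.

Sequencing destroys a cell, and a standard screen does not record which cells are sisters. Accordingly, the source's algorithm pairs each perturbed cell with a random control. Even if the screen contains that cell's sister, this choice finds it with probability $1/N$.

**Related works.** Block identifiability from labeled pairs goes back to von Kügelgen et al. (2021), and Jiang et al. (2026) also assume exact alignment. Statistics with lost pair labels is known as the broken sample problem. Its detection threshold is known when the joint law of a pair is given (Bai & Hsing, 2005; Jiao et al., 2025). Unknown orthogonal and linear relations have also been treated (Even et al., 2024; Gong et al., 2026). App. A gives further comparisons.

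**Motivations.** In representation learning, the relation between sisters is an unknown nonlinear object, and it is the very thing to be learned. A flexible encoder can make unrelated cells look like sisters. Most cells may also have no sister in the sample. We ask how many true pairs are needed before they stand out from the false ones.

**Contributions.** *A Hidden-Pair Model (§ 2, § 3.2).* We keep the source's latent model and alignment loss, and remove the pair labels. *Matching Bounds (§ 3.3).* We find the worst-case exponents for learning the invariant block and for recovering the pairs. The lower bounds assume $d_\iota\ge2$ and no edges out of the background. They rest on a random decoder that preserves every population distribution and conceals sisters at all spatial scales. *Two Estimators (§ 4).* One uses the closest cells and the other maximizes the number of aligned cells. Together they attain both exponents, for any latent law of the model.

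## 2 PROBLEM SETUP: A LATENT CAUSAL MODEL WITHOUT PAIR LABELS

### 2.1 LATENT CAUSAL GENERATIVE MODEL

Following the source, a cell in condition $u$ is generated by
$$z_\iota=\lambda_{\iota\iota}z_\iota+n_\iota,\qquad z_\nu=\lambda_{\nu\iota}(u)z_\iota+\lambda_{\nu\nu}(u)z_\nu+n_\nu(u),\qquad x=g(z_\iota,z_\nu).$$
Here $z_\iota\in\mathbb R^{d_\iota}$ and $z_\nu\in\mathbb R^{d_\nu}$, with $d_\iota,d_\nu\ge1$. The weights are acyclic, and the noises are independent nondegenerate Gaussians. Controls have $u=u_0$. Perturbed cells draw $u$ from a distribution on a finite set. These ingredients, apart from $g$, form the *latent law*, which is fixed as $N\to\infty$.

A *sister pair* $(x,x')$ consists of a control and a perturbed cell with the same $z_\iota$ and conditionally independent responsive blocks.

### 2.2 THEORETICAL TARGET: BLOCK RECOVERY

**Definition 2.1** (Alignment risk). For an encoder $f=(f_\iota,f_\nu)$ and a fresh sister pair,
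$$\mathcal A_g(f)=\mathbb E\,|f_\iota(x)-f_\iota(x')|^2.$$

This is the source's alignment term. Our encoders will be bi-Lipschitz diffeomorphisms, so they cannot collapse. For them, $\mathcal A_g(f)=0$ exactly when $f_\iota\circ g$ depends on $z_\iota$ alone. That function is then a diffeomorphism by Hadamard's inverse function theorem. Thus zero risk is block identifiability in the source's sense.

## 3 THEORY: THE NUMBER OF HIDDEN PAIRS NEEDED

### 3.1 STRUCTURAL ASSUMPTIONS ON THE GENERATIVE MODEL

For $t=n+\alpha$ with $n$ an integer and $\alpha\in(0,1]$, let $\|\cdot\|_{C^t}$ be the maximum of the sup norms of the derivatives of order $0,\dots,n$ and the $\alpha$-Hölder seminorm of the $n$-th derivative.

**Assumption 3.1** (Smooth decoder). *Fix $s>1$ and $L\ge2$. Let $\mathcal F$ be the set of diffeomorphisms $f$ of $\mathbb R^d$ with*
$$|f(0)|\le L,\qquad \|Df\|_{C^{s-1}}\le L,\qquad \sup\|(Df)^{-1}\|\le L.$$
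*The decoder is admissible, meaning $g^{-1}\in\mathcal F$. Estimators take values in $\mathcal F$.*

### 3.2 HIDDEN POSITIVE-PAIRING PROTOCOL

**Assumption 3.2** (Hidden pairs). *We observe controls $x_1,\dots,x_N$ and perturbed cells $x'_1,\dots,x'_N$ with their perturbation labels. An unobserved, uniformly random matching $M$ of known size $K\ge1$ joins sister pairs. These pairs and the unmatched cells are mutually independent.*

The next assumption is used only for the lower bounds.

**Assumption 3.3** (Uncoupled background). *$d_\iota\ge2$, and $\lambda_{\nu\iota}(u)=0$ for all $u$.*

It leaves the number of perturbations and the responsive mechanisms unrestricted. In particular, it is compatible with the source's anchoring, richness and coverage assumptions.

### 3.3 RECOVERY RESULTS

Define
$$\kappa_{\rm near}=\frac{2d_\nu}{d},\qquad\kappa_{\rm pair}=\frac{2d}{d+s\,d_\iota},\qquad\kappa=\min\{\kappa_{\rm near},\kappa_{\rm pair}\}.$$
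Let $\mathcal A^*(N,K)=\inf_{\hat f}\sup_g\mathbb E\,\mathcal A_g(\hat f)$, with the supremum over admissible decoders. Constants $c,C>0$ depend only on the dimensions, $s$, $L$ and the latent law.

**Theorem 3.1** (Recovery from hidden pairs). *Suppose Asms. 3.1 and 3.2 hold. For all large $N$, all $K\le N$ and every admissible $g$:*

1. *The estimator of § 4.1 satisfies $\mathbb E\,\mathcal A_g(\hat f)\le C\,(N^{\kappa_{\rm near}}/K)^c$.*
2. *The estimator of § 4.2 satisfies*
$$\mathbb E\,\mathcal A_g(\hat f)\le C\Big(\frac{N^{\kappa_{\rm pair}}\log^CN}{K}\Big)^{c},\qquad \mathbb E\,|\hat M\triangle M|\le N^{\kappa_{\rm pair}}\log^CN.$$

*Proof.* See App. B.2. □

**Theorem 3.2** (Lower bounds). *Suppose Asms. 3.1 to 3.3 hold. The following are true for large $N$, even for estimators given the latent law, the population distribution of each condition, and $z_\nu$ for every cell.*

1. (Block recovery). *If $K\le N^{\min(\kappa,1)}/\log^CN$, then $\mathcal A^*(N,K)\ge c$. Moreover, under some prior on admissible decoders, the screen is within $o(1)$ in total variation of a screen with no sisters.*
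2. (Complete pairing). *If $\kappa>1$, then $\mathcal A^*(N,K)\ge\log^{-C}N$ for every $K\le N$.*
3. (Pair recovery). *If $K\le N^{\min(\kappa_{\rm pair},1)}/\log^CN$, then for every rule that lists at most $K$ candidate pairs $\hat M$, some admissible decoder gives $\mathbb E|\hat M\cap M|=o(K)$.*

*Proof.* See App. B.3. □

Comparing the exponents gives the following.

**Corollary 3.3** (Phase diagram). *Suppose Asms. 3.1 to 3.3 hold.*

1. *Let $K=\lceil N^\beta\rceil$ with $0<\beta<1$. Then $\mathcal A^*$ decays polynomially in $N$ if $\beta>\kappa$, and is bounded away from zero if $\beta<\kappa$.*
2. *If in addition $\kappa_{\rm near}<\beta<\kappa_{\rm pair}$, the block is learned at a polynomial rate, although in the worst case only a vanishing fraction of the pairs can be recovered. Such $\beta$ exist exactly when $d_\nu<d_\iota$ and $s<d/d_\nu$.*
3. *Let $K=N$. Then $\mathcal A^*$ decays polynomially if $d_\nu<\max(1,s-1)\,d_\iota$, and is at least $\log^{-C}N$ if $d_\nu>\max(1,s-1)\,d_\iota$.*

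*Remark 1.* The exponents have a heuristic reading. The closest sisters are at distance about $K^{-1/d_\nu}$, and the closest unrelated cells at distance about $N^{-2/d}$. Equating these gives $\kappa_{\rm near}$. Next, $K$ pairs determine the invariant code to accuracy about $K^{-s/d}$, and about $N^2K^{-sd_\iota/d}$ false pairs agree to that accuracy. Equating this count with $K$ gives $\kappa_{\rm pair}$. Thm. 3.2 shows that no other statistic, and no combination of these two, improves the exponent.

*Remark 2.* The source uses the split $(d_\nu,d_\iota)=(20,85)$. With $s=2$ this gives $\kappa=8/21$ and $\kappa_{\rm pair}=42/55$. These statements are asymptotic, and we make no claim about screens of present size.

## 4 APPROACH: ALIGNMENT WITHOUT PAIR LABELS

Say that $f$ *aligns* $(i,j)$ if $f_\iota(x_i)=f_\iota(x'_j)$. Neither estimator uses the latent law or the perturbation labels.

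### 4.1 ALIGNING THE CLOSEST CELLS

Put $t=K/N^{\kappa_{\rm near}}$ and $\Delta=N^{-2/d}t^{-1/(2d_\nu)}$. Output any $\hat f\in\mathcal F$ that aligns every $(i,j)$ with $|x_i-x'_j|\le\Delta$. If there is none, output the identity.

### 4.2 ALIGNING AS MANY CELLS AS POSSIBLE

Output $\hat f\in\mathcal F$ and a matching $\hat M$ that maximize $|\hat M|$, subject to $\hat f$ aligning every edge of $\hat M$.

Both estimators can be chosen measurably, since $\mathcal F$ is compact in $C^1_{\rm loc}$ and the constraints are closed. We do not address computational cost.

## 5 CONCLUSION

When $\kappa<1$, the labeled pairs behind contrastive block identifiability can be replaced by about $N^\kappa$ unlabeled ones, and in the worst case this exponent cannot be lowered. The logarithmic factors remain open, as does the case $\kappa=1$ with $K$ close to $N$. For $\kappa>1$ and $K=N$, we rule out polynomial rates but not consistency. The lower bounds do not cover $d_\iota=1$. They also do not cover edges from the background into the responsive block, which can make the population distributions informative about the background.

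# Appendices

## A RELATED WORK

**Invariant blocks without pairs.** Unpaired identification results use variation across domains or structure in the decoder (Kong et al., 2022; Timilsina et al., 2026). Shrestha et al. (2026) combine Jacobian sparsity with one labeled pair. Our upper bounds use neither labeled pairs nor any difference between the population distributions. Measure-preserving maps are a classical obstruction to identifiability (Hyvärinen & Pajunen, 1999; Buchholz et al., 2023). A single such map cannot conceal exact sisters, so we need a random one.

**Broken samples.** The problem originates with DeGroot et al. (1971). Kunisky & Niles-Weed (2022) study matching with known geometry, and Slawski & Sen (2024) allow an unknown cyclically monotone map. Jiao et al. (2025) assume a known joint law and point out that the unknown case is much harder. We know of no earlier threshold for an unknown nonparametric shared component, with full or partial overlap.

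**Borrowed techniques.** The cycle expansion of the second moment, and its expression through traces, follow Bai & Hsing (2005) and Jiao et al. (2025). Truncating a second moment is standard in planted problems. Bounding a joint density one point at a time is the local nondeterminism method for Gaussian local times (Berman, 1973; Pitt, 1978; Xiao, 1997). What is new is a measure-preserving random encoder with that property, and a truncation that controls all cycles together.

## B PROOFS AND TECHNICAL DETAILS

### B.1 NOTATION

Write $k=d_\iota$, $m=d_\nu$ and $z=(a,y)\in\mathbb R^k\times\mathbb R^m$. Let $R=\log N$, and let $\mathcal B$ be the ball of radius $R$ about the origin in $\mathbb R^d$. The symbol $\Lambda$ denotes $R^C$ for a constant $C$ that may grow from line to line. Throughout, $N$ is large. We use three standard facts.

**(F1)** If $f,g^{-1}\in\mathcal F$, then $f$, $g$ and their inverses are $L$-Lipschitz. The derivative of $f_\iota\circ g$ is uniformly bounded and uniformly $\alpha$-Hölder, with $\alpha=\min(1,s-1)$. In either arm of the screen, $x$ and $f(x)$ have densities at most $Ce^{-c|\cdot|^2}$. Hence $f_\iota(x)$ has a bounded density, $\mathcal A_g(f)\le C$, and all cells lie in $\mathcal B$ with probability $1-O(N^{-2})$.

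**(F2)** A ball of radius $B$ in $C^s([0,1]^d)$ has sup-norm $\epsilon$-entropy at most $C(B/\epsilon)^{d/s}$ (Kolmogorov & Tikhomirov, 1959).

**(F3)** Let smooth compactly supported vector fields satisfy $\sum_l\|V_l\|_{C^s}\le\eta$, with $\eta$ small. Then any composition $\Psi$ of their time-one flows, each used once, has $\|\Psi^{\pm1}-\mathrm{id}\|_{C^s}\le C\eta$. This follows from the integral equation of the flow, since $\|V\circ\Psi\|_{C^s}\le C\|V\|_{C^s}$ as long as $\|\Psi-\mathrm{id}\|_{C^s}\le1$.

### B.2 PROOF OF THM. 3.1

**Step 1 (closest cells).** Since the risk is bounded, we may assume that $t$ is large. The expected number of non-sister pairs within distance $\Delta$ is at most $CN^2\Delta^d=Ct^{-d/(2m)}$. If there are none, $g^{-1}$ is feasible, so $\hat f$ aligns all sisters within distance $\Delta$.

Let $\eta=t^{-b}$ and $T=(b\log t)^{1/2}$, for a small constant $b$. Take an $\eta$-net of $\{|z|\le T\}\times S^{m-1}$ of size at most $t^C$. The latent triple $(a,y,y')$ of a sister pair has density at least $ct^{-Cb}$ on the ball of radius $2T+4$. For a net point $(z,v)$, consider the event
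$$|(a,y)-z|\le\eta,\qquad 0<|y'-y|\le\Delta/L,\qquad\Big|\frac{y'-y}{|y'-y|}-v\Big|\le\eta.$$
Its probability is at least $ct^{-Cb}\eta^{d+m}\Delta^m$. Because $K\Delta^m=t^{1/2}$, this is at least $ct^{1/4}/K$ for small $b$. So every net point has such a pair, except with probability $t^Ce^{-ct^{1/4}}$.

Put $h=\hat f_\iota\circ g$. Each of these pairs has $h(a,y)=h(a,y')$. By (F1), $|\partial_yh(z)v|\le C(\eta+\Delta)^\alpha$ on the net. Hence $\|\partial_yh\|\le Ct^{-c}$ on $\{|z|\le T\}$. Sisters with a member outside this ball contribute at most $Ce^{-cT^2}$ to the risk. This proves item 1.

**Step 2 (maximum alignment).** Let $\epsilon=N^{-2s/(d+sk)}$, so that
$$n_*:=N^{\kappa_{\rm pair}}=N^2\epsilon^k=\epsilon^{-d/s}.$$
By (F2), the maps $f_\iota$ with $f\in\mathcal F$ contain an $\epsilon$-net $\mathcal N$ for the sup norm on $\mathcal B$, with $\log|\mathcal N|\le\Lambda n_*$. Choose an integer $J\le\Lambda n_*$ such that $J\ge Rn_*$ and $|\mathcal N|e^{-J}\le N^{-2}$. Work on the event that all cells lie in $\mathcal B$. Let $\tilde f\in\mathcal N$ be nearest to $\hat f_\iota$.

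*(a) Few false edges.* Fix $M$, and call each sister pair or unmatched cell a *family*. An edge of $\hat M\setminus M$ joins two different families, and shares a family with at most two other edges. If there are $3J$ such edges, then $J$ of them involve pairwise disjoint families. The values of $\tilde f$ agree within $2\epsilon$ along each of them.

For a fixed member of $\mathcal N$ and a fixed set of such edges, these $J$ events are independent. Each has probability at most $C\epsilon^k$. A union bound gives total probability at most
$$|\mathcal N|\binom{N^2}{J}(C\epsilon^k)^J\le|\mathcal N|(Cn_*/J)^J\le N^{-2}.$$
The truth is feasible, so $|\hat M|\ge K$. Thus, with probability $1-O(N^{-2})$, both $|\hat M\setminus M|$ and $|M\setminus\hat M|$ are at most $3J$. This gives the bound on $\mathbb E|\hat M\triangle M|$.

*(b) Small risk.* Suppose a member of $\mathcal N$ separates a fresh sister pair by more than $2\epsilon$ with probability at least $8J/K$. By Chernoff's bound, it separates more than $4J$ observed sister pairs, except with probability $e^{-J}$. By (a) and a union bound, $\tilde f$ is not such a member, with probability $1-O(N^{-2})$. Then
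$$\mathcal A_g(\hat f)\le16\epsilon^2+CR^2J/K+Ce^{-cR^2}.$$
Since $n_*/K\ge1/N$, item 2 follows. □

### B.3 PROOF OF THM. 3.2

By Asm. 3.3, the latent laws of the two arms are $\mu_0=\gamma\otimes\nu_0$ and $\mu_1=\gamma\otimes\nu_1$. Here $\gamma$ is Gaussian with density $\varphi$, and $\nu_0,\nu_1$ have bounded positive densities.

Every decoder below fixes $y$ and preserves $\gamma$ on each slice $\{y=\text{const}\}$. So $z_\nu$ is observed, and the population distributions do not depend on the decoder. Perturbation labels can be simulated from $y$, and we omit them. The law of a screen with no sisters is $Q=\mu_0^{\otimes N}\otimes\mu_1^{\otimes N}$.

**Step 1 (local moves that preserve every population).** Fix a smooth $\chi$ that equals 1 on $[-1,1]^d$ and is supported in $[-2,2]^d$. Take a centre $v\in\mathbb R^d$ and a scale $r$ with $r(1+|v|)\le1$. For each $i\le k$, choose $j\le k$ with $j\ne i$, and put $\psi(x)=(a_j-v_j)\chi((x-v)/r)$. Define a $k\times k$ matrix field $W_{r,v}$ by its columns
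$$W_{r,v}e_i=\varphi^{-1}\big[\partial_j(\varphi\psi)\,e_i-\partial_i(\varphi\psi)\,e_j\big].$$
It is supported in $\|x-v\|_\infty\le2r$. Since $\nabla\log\varphi$ is affine,
$$\|W_{r,v}\|_{C^t}\le C_tr^{-t},\qquad \|W_{r,v}-I\|\le Cr(1+|v|)\ \text{ on }\ \|x-v\|_\infty\le r.\tag{1}$$
Also $\operatorname{div}_a(\varphi W_{r,v}e_i)=0$. Therefore any finite sum of fields $W_{r,v}(x)\theta(y)$, acting on the coordinate $a$, has a flow that fixes $y$ and preserves $\gamma$ on every slice.

**Step 2 (a random encoder).** Let $r_l=2^{-l}$, and fix a coarsest scale $\rho=r_{l_0}\le R^{-2}$. No constant below depends on this choice. For $l\ge l_0$ and $v\in r_l\mathbb Z^d$ with $|v|\le2R$, define on $|y|\le3R$
$$\xi_{l,v}(y)=\frac1{Rl}\sum_{\mathbf n\in\mathbb N^m}\zeta_{l,v,\mathbf n}\Big(\frac y{8R}\Big)^{\mathbf n},$$
where the $\zeta$'s are independent $N(0,I_k)$. Let $\mathrm{cl}:\mathbb R^k\to\mathbb R^k$ be smooth, compactly supported, and the identity on the unit ball. Put
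$$V_l(x)=\epsilon_l\sum_vW_{r_l,v}(x)\,\mathrm{cl}\big(\xi_{l,v}(y)\big),\qquad\epsilon_l=\frac{r_l^s}{Rl^2}.$$
Let $\Psi_l$ be the time-one flow of $V_l$. Define
$$\bar F=\lim_{l\to\infty}\Psi_{l_0}\circ\cdots\circ\Psi_l,\qquad \bar F(a,y)=(F(a,y),y).$$
Finer levels act first.

For every realization, $|V_l|\le C\epsilon_l$ and $\sum_l\sup\|\partial_aV_l\|\le C/R$. Consequently:

- The limit exists, and each $F(\cdot,y)$ is a $\gamma$-preserving bijection.
- On each slice, every partial composition is bi-Lipschitz with constant $1+O(1/R)$.
- Levels $l$ and finer together move a point by at most $Cr_l^s/R$.

Let $G$ be the event that every $\xi_{l,v}$ has all derivatives of order $0,\dots,\lceil s\rceil$ bounded by 1. These derivatives are at most $\frac{C}{Rl}\sum_{\mathbf n}2^{-|\mathbf n|}|\zeta_{l,v,\mathbf n}|$. Hence
$$\Pr(G^c)\le\sum_{l\ge l_0}(CR2^l)^de^{-cR^2l^2}=o(1).$$
On $G$ we have $\|V_l\|_{C^s}\le C/(Rl^2)$, so (F3) gives $\|\bar F^{\pm1}-\mathrm{id}\|_{C^s}\le C/R$. In particular, $\bar F^{-1}$ is admissible on $G$.

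Let $v_l(x)$ be a point of $r_l\mathbb Z^d$ nearest to $x$. Call $x=(a,y)\in\mathcal B$ *regular* if $|\xi_{l,v_l(x)}(y)|\le1$ for all $l$. On $G$, every point of $\mathcal B$ is regular.

Let $P$ be the law of the screen with decoder $\bar F^{-1}$, averaged over $F$. To work with densities, partition $\mathbb R^k$ into cubes $A$ of side $\delta\le R^{-2}$, and set
$$\Gamma_F(x,x')=\sum_A\frac{\mathbf 1\{F(x)\in A,\ F(x')\in A\}}{\gamma(A)}.$$
This kernel is symmetric, and for all $x$ and $y'$,
$$\int\Gamma_F\big(x,(a',y')\big)\,\gamma(da')=1.\tag{2}$$
Let $P_\delta$ have density $\mathbb E_{F,M}\prod_{(i,j)\in M}\Gamma_F(x_i,x'_j)$ with respect to $Q$. Under $P_\delta$, a sister's background is redrawn within its cube. So $P_\delta\to P$ weakly as $\delta\to0$.

We will bound $P_\delta\psi$ for measurable $0\le\psi\le1$, uniformly in $\delta$. Each bound passes to the limit for continuous $\psi$. It then extends to measurable $\psi$ by approximation in $L^1$ of the sum of the limiting measures.

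**Step 3 (local nondeterminism).** Let $s'=s+1/R$. For $x=(a,y)\in\mathcal B$, a finite set $Z\subset\mathcal B$, and points $y_1,\dots,y_n$ of norm at most $R$ with $n\ge1$, define
$$\sigma=\bar r^{\,s'}\prod_{t=1}^n\min(1,|y-y_t|),\qquad\bar r=\min\{\rho,\operatorname{dist}_\infty(x,Z)\}.\tag{3}$$

**Lemma B.1.** *Suppose $\sigma>0$. There is a σ-field $\mathcal G$ that determines the maps $F(\cdot,y_t)$, and the value of $F$ and the regularity at every point of $Z$, such that for each $x'=(a',y_t)$,*
$$\mathbb E\big[\mathbf 1\{x\text{ regular}\}\,\Gamma_F(x,x')\mid\mathcal G\big]\le\Lambda^n\sigma^{-k}/\varphi(a).$$

*Proof.* Take the least $l\ge l_0$ with $4r_l\le\operatorname{dist}_\infty(x,Z)$, so that $r_l\ge\bar r/8$. Put $v=v_l(x)$. Let $\mathcal G$ be generated by all the series other than $\xi_{l,v}$, together with the values $\xi_{l,v}(y_t)$.

The slice $y_t$ depends on $\xi_{l,v}$ only through $\xi_{l,v}(y_t)$. A point of $Z$ is at sup-distance at least $3.5r_l$ from $v$. It moves by $o(r_l)$ during levels $l$ and finer, so it does not meet the support of $W_{r_l,v}$ at level $l$. Its nearest lattice point at that level is not $v$. This proves the measurability claims.

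*(a) Remaining randomness.* Given $\mathcal G$, the vector $\theta=\xi_{l,v}(y)$ is Gaussian with covariance $\varsigma^2I$ for some $\varsigma$. Write $w=y/8R$ and $w_t=y_t/8R$. Let $o_t$ be the unit vector along $w-w_t$, and let $p(\cdot)=\prod_t\langle o_t,\cdot-w_t\rangle$, with coefficients $p_{\mathbf n}$.

Since $p(w_t)=0$, the vector $\sum p_{\mathbf n}\zeta_{l,v,\mathbf n}$ is independent of $\mathcal G$. Coordinatewise, its covariance with $\theta$ is $p(w)/(Rl)$. Its standard deviation is at most $\sum|p_{\mathbf n}|\le(\sqrt m+1)^n$. By Cauchy–Schwarz,
$$\varsigma\ge\frac1{Rl}\prod_t\frac{|y-y_t|}{CR}.$$
As $l^{-3}\ge cR^{-3}r_l^{1/R}$, we obtain $\epsilon_l\varsigma\ge\Lambda^{-n}\sigma$.

*(b) Effect on $F(x)$.* Given $\mathcal G$, the value $F(x)$ is a function $F_\theta(x)$ of $\theta$. Take $|\theta|,|\tilde\theta|\le1$. The two level-$l$ trajectories $b,\tilde b$ start at the same point and stay in the cube of radius $r_l$ about $v$. By (1),
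$$\tfrac{d}{dt}(b-\tilde b)=\epsilon_l\big(I+O(1/R)\big)(\theta-\tilde\theta)+O\big(|b-\tilde b|/R\big).$$
Grönwall's inequality and the bi-Lipschitz bound for the coarser levels give
$$|F_\theta(x)-F_{\tilde\theta}(x)|\ge\epsilon_l|\theta-\tilde\theta|/2.$$

Let $A$ be the cube containing $F(x')$, which $\mathcal G$ determines. The set $\{|\theta|\le1:F_\theta(x)\in A\}$ has diameter at most $C\delta/\epsilon_l$. So its conditional probability is at most $C(\delta/(\epsilon_l\varsigma))^k$. If the set is nonempty, $A$ lies within $C/R$ of $a$, and then $\gamma(A)\ge c\varphi(a)\delta^k$. Dividing proves the lemma. □

**Step 4 (integrals over cycles).** Let $F'$ be an independent copy of $F$, with good event $G'$. A *cycle* of length $\ell$ is a tuple $(x_1,x'_1,\dots,x_\ell,x'_\ell)$ with *root* $x_1$. Its weight is
$$\prod_{i=1}^\ell\Gamma_F(x_i,x'_i)\,\Gamma_{F'}(x'_i,x_{i+1}),\qquad x_{\ell+1}=x_1.$$
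A *system* $\mathbf w$ is an ordered list of $h$ cycles of total length $j$. Let $\Phi(\mathbf w)$ be the product of their weights. Let $\Phi_F(\mathbf w)$ be the product of the $\Gamma_F$ factors alone.

For the $b$-th cycle, define $\sigma_b$ by (3). Here $x$ is its root, $Z$ consists of all points of earlier cycles, and the $y_t$ are the $y$-coordinates of its other $2\ell-1$ points. Put $\sigma(\mathbf w)=\prod_b\sigma_b$. In the next lemma all points are restricted to $\mathcal B$. Unprimed points are integrated against $\mu_0$ and primed points against $\mu_1$.

**Lemma B.2.** *Let $0<p\le(1-2/R)\min(m,d/s)$ and $D=\rho^{-ps'}+j^{ps'/d}$. Then*
$$\text{(i)}\ \int\sigma(\mathbf w)^{-p}\,\Phi_F\le\Lambda^jD^h\ \text{ for every }F,\qquad\text{(ii)}\ \mathbb E\Big[\mathbf 1_{G'}\int\sigma(\mathbf w)^{k-p}\,\Phi\Big]\le\Lambda^jD^h.$$
*The same bounds hold if $\mu_0$, or $\mu_1$, is used for all points.*

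*Proof.* We have $m-p\ge1/R$ and $d-ps'\ge1/R$. So each factor $\min(1,|y-y_t|)^{-p}$ has integral at most $CR$ against $\nu_0$ or $\nu_1$. With $r=\min(\rho,j^{-1/d})$ and $|Z|\le2j$,
$$\int_{\mathcal B}\bar r^{-ps'}dx\le CR^dr^{-ps'}+CRj\,r^{d-ps'}\le\Lambda D.$$
Consider the last cycle, of length $\ell$. Integrate $\sigma_h^{-p}$ over its root against Lebesgue measure on $\mathcal B$, and over its other $y$-coordinates. The result is at most
$$\Lambda^\ell D,\tag{4}$$
whatever the earlier points are.

For (i), note that $\sigma(\mathbf w)$ does not involve the non-root $a$-coordinates of the last cycle. By (2), integrating them out gives at most 1. Apply (4), using that $\mu_0$ has a bounded density. Then repeat with the preceding cycle.

For (ii), bound $\mathbf 1_{G'}$ by the indicator that all roots are regular for $F'$. Fix $F$ and all the points, and apply Lemma B.1 to $F'$ at the last root. Every factor is $\mathcal G$-measurable except that root's regularity indicator and the closing factor $\Gamma_{F'}(x'_\ell,x_1)$. These two are replaced by $\Lambda^\ell\sigma_h^{-k}/\varphi(a_1)$.

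The last cycle has now become a path. Integrate its non-root $a$-coordinates from the far end, using (2). The factor $1/\varphi(a_1)$ cancels the density of $a_1$, and $\sigma_h^{k-p}\sigma_h^{-k}=\sigma_h^{-p}$. Apply (4), and repeat with the preceding cycle. □

**Step 5 (few pairs are undetectable).** Take $\rho\in(R^{-2}/2,R^{-2}]$. Let $p_*=\min(k,m,d/s)$ and $p=(1-2/R)p_*$. Then $D\le\Lambda j$, and
$$\frac{2}{1+k/p_*}=\min(\kappa,1).\tag{5}$$

A permutation $\pi$ of a set of $j\ge1$ edges of $M$ arranges their cells into a system $\mathbf w_\pi$ with $h(\pi)$ cycles. We root each cycle at its smallest control index and order the cycles by their roots. For each $j$, summing over all such sets and permutations gives
$$\sum_\pi j^{h(\pi)}=\binom Kj\,j(j+1)\cdots(2j-1)\le(2eK)^j.\tag{6}$$

*(a) Truncation.* Let $E_M$ be the event that all matched cells lie in $\mathcal B$ and
$$\sigma(\mathbf w_\pi)^{-p}\le(\Lambda_1K)^j\quad\text{for every }j\text{ and }\pi.$$
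By Lemma B.2(i), Markov's inequality and (6), it fails in the model $P_\delta$ with probability at most $o(1)+\sum_{j\ge1}(\Lambda/\Lambda_1)^j$. Choose $\Lambda_1$ to be a power of $R$ for which this is $o(1)$. Define
$$\mathcal L=\mathbb E_{F,M}\Big[\mathbf 1_G\mathbf 1_{E_M}\prod_M\Gamma_F\Big].$$
Then $\mathcal L\le dP_\delta/dQ$ and $\mathbb E_Q\mathcal L=1-o(1)$.

*(b) Second moment.* Expand $\mathbb E_Q\mathcal L^2$ using an independent copy $(F',M')$. The union $M\cup M'$ splits into paths and alternating cycles, where a shared edge counts as a cycle of length one. Once the indicators are dropped, each path integrates to 1 by (2). So the terms without cycles contribute at most 1.

Otherwise the cycles form a system $\mathbf w_\pi$. On $E_M$,
$$1\le\sigma(\mathbf w_\pi)^{k-p}(\Lambda_1K)^{j(k-p)/p}.$$
By Lemma B.2(ii), such a term is at most $(\Lambda K^{k/p-1})^jj^{h(\pi)}$.

Given $M$, the permutation $\pi$ prescribes $j$ disjoint edges of $M'$. With $(\cdot)_j$ denoting the falling factorial, they are present with probability
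$$(K)_j/(N)_j^2\le(eK/N^2)^j.$$
Also $K^{k/p}\le CK^{k/p_*}$, because $K\le e^R$. Summing with (6),
$$\mathbb E_Q\mathcal L^2\le1+\sum_{j\ge1}\Big(\frac{\Lambda K^{1+k/p_*}}{N^2}\Big)^j.$$
By (5), this is $1+o(1)$ under the hypothesis of item 1. Hence $\mathbb E_Q(\mathcal L-1)^2=o(1)$, and letting $\delta\to0$,
$$\mathrm{TV}(P,Q)=o(1).\tag{7}$$
Conditioning $F$ on $G$ gives the prior claimed in item 1.

**Step 6 (complete pairing when $\kappa>1$).** Now $k<m$ and $sk<d$, so Lemma B.2 applies with $p=k$. Fix $\vartheta\in(sk/d,1)$, and allow any dyadic $\rho\le R^{-2}$. First let $K=N$. Define $\mathcal L$ as in Step 5, with $E_M$ replaced by the event that all cells lie in $\mathcal B$.

For $u=0,1$, consider the finite matrices
$$B_u(A,A')=\frac{\mu_u\{x\in\mathcal B:F(x)\in A,\ F'(x)\in A'\}}{\sqrt{\gamma(A)\gamma(A')}}.$$
Both $F$ and $F'$ push $\mu_u$ to $\gamma$, so Cauchy–Schwarz gives $\|B_u\|_{\rm op}\le1$. Moreover,
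$$H_u:=\|B_u\|_{\rm HS}^2=\iint_{\mathcal B^2}\Gamma_F\Gamma_{F'}\,d\mu_u\,d\mu_u.$$
The weight of a cycle of length $\ell$ integrates to $\operatorname{tr}\big((B_1B_0^\top)^\ell\big)$, which is at most $H:=\max(H_0,H_1)$.

The cycles of $M\cup M'$ are those of a uniform permutation of $N$ elements. For such a permutation,
$$\mathbb E\,H^{\#\text{cycles}}=\prod_{i=1}^N\frac{H+i-1}{i}\le e^{2RH}.$$
Lemma B.2(ii), applied to $j$ cycles of length one, gives $\mathbb E[\mathbf 1_{G'}H_u^j]\le\Lambda^j(\rho^{-ks'}+j^\vartheta)^j$. For $t\ge1$ we have $\sum_j(tj^\vartheta)^j/j!\le\exp(Ct^{1/(1-\vartheta)})$. Therefore
$$\mathbb E_Q\mathcal L^2\le\sum_{u=0,1}\mathbb E\big[\mathbf 1_{G'}e^{2RH_u}\big]\le\exp(\Lambda\rho^{-ks'}).$$
By Cauchy–Schwarz, for all measurable $0\le\psi\le1$,
$$P\psi\le o(1)+\exp(\Lambda\rho^{-ks'})\,(Q\psi)^{1/2}.\tag{8}$$
Redrawing $N-K$ randomly chosen perturbed cells from $\mu_1$ turns a screen with $N$ pairs into one with $K$ pairs. This operation preserves $Q$. So (8) holds for every $K\le N$.

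**Step 7 (from indistinguishability to risk).**

**Lemma B.3.** *There are $r_1,c_1,c_2>0$ such that for each $r\le r_1$ there is a set $\mathcal T$ of at least $\max\{2,\exp(c_1r^{-d})\}$ diffeomorphisms with the following properties.*

- *Each $\tau\in\mathcal T$ fixes $y$ and preserves $\gamma$ on slices.*
- *On $G$, the decoder $\tau\circ\bar F^{-1}$ is admissible for large $N$.*
- *No $f\in\mathcal F$ has $\mathcal A_\tau(f)\le c_2r^{2s}$ for two different $\tau\in\mathcal T$.*

*Proof.* Place $J\asymp r^{-d}$ disjoint cubes of side $4r$ in $[0,1]^d$, with centres $v_i$. For $\omega\in\{0,1\}^J$, let $\tau_\omega$ be the time-one flow of $\eta r^s\sum_i\omega_iW_{r,v_i}e_1$. For a small constant $\eta$, Step 1 and (F3) give the first two properties.

By the Varshamov–Gilbert bound (Tsybakov, 2009, Lemma 2.9), there are at least $2^{J/8}$ words at mutual Hamming distance at least $J/8$. Keep these words. By (1), if $\omega_i=1$, then $\tau_\omega$ moves every point within sup-distance $r/2$ of $v_i$ by at least $\eta r^s/2$. If $\omega_i=0$, it fixes those points. Thus distinct members $\tau,\tilde\tau$ satisfy
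$$\int|\tau-\tilde\tau|^2d\mu_0\ge cr^{2s}.\tag{9}$$

Suppose that both have risk at most $c_2r^{2s}$ for some $f$, where $c_2\le1$. Then $\mathcal A_{\rm id}(f)\le Cr^{2s}$. The class $\mathcal F$ is compact in $C^1_{\rm loc}$, the risk is continuous on it, and zero risk forces $\partial_yf_\iota=0$. So for small $r_1$ we have $\|\partial_yf_\iota\|\le1/(2L)$ on $[0,1]^d$.

The least singular value of $Df_\iota$ is at least $1/L$. Hence that of $\partial_af_\iota$ is at least $1/(2L)$ on $[0,1]^d$. By Hölder continuity of $Df$, for small $r_1$ and all $z$,
$$|f_\iota(\tau z)-f_\iota(\tilde\tau z)|\ge|\tau z-\tilde\tau z|/(4L).$$
With constant probability, independently of $z=(a,y)$, its sister has $y'\notin[0,1]^m$. Both maps then fix $(a,y')$. The triangle inequality and (9) give $\mathcal A_\tau(f)+\mathcal A_{\tilde\tau}(f)\ge cr^{2s}$. This is a contradiction for small $c_2$. □

Fix an estimator $\hat f$. The events $S_\tau=\{\mathcal A_\tau(\hat f)\le c_2r^{2s}\}$ are disjoint, so some $\tau$ has $Q(S_\tau)\le1/|\mathcal T|$. Use the random decoder $g=\tau\circ\bar F^{-1}$. The screen then has law $\tau_\#P$. Since $\tau_\#Q=Q$, the bounds (7) and (8) also hold for $\tau_\#P$.

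By Step 2,
$$|\mathcal A_g(f)^{1/2}-\mathcal A_\tau(f)^{1/2}|\le C\rho^s/R.$$
So if $\rho\le r$, then outside $S_\tau$ we have $\mathcal A_g(\hat f)\ge c_2r^{2s}/4$.

*(a) Item 1.* Take $r=r_1$. By (7), $S_\tau$ has probability at most $1/2+o(1)$. With probability at least $1/2-o(1)$, the decoder is therefore admissible and the risk is at least a constant. Hence $\mathcal A^*\ge c$.

*(b) Item 2.* Take $r=\rho\asymp R^{-C}$. Since $ks'\le\vartheta d$, a large $C$ ensures $\Lambda\rho^{-ks'}=o(\rho^{-d})$. By (8), $S_\tau$ has probability $o(1)$. Hence $\mathcal A^*\ge c\rho^{2s}$, which is item 2.

**Step 8 (pair recovery).** Take $\rho$ as in Step 5. The hypothesis of item 3 gives $K\le N/2$. Pick an edge $(I,I')$ of $M$ uniformly at random. Let $M^-$ be the remaining edges and $Z$ their cells. Extend $P_\delta$ to include $(M^-,I,I')$. Let $P^-_\delta$ be the same law with the cells $I$ and $I'$ drawn independently of each other.

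Given $F$ and the matching, $x_I$ has law $\mu_0$ and is independent of $Z$ and of $y'_{I'}$. So, with probability $1-o(1)$, the event $G$ holds, all cells lie in $\mathcal B$, and
$$\varphi(a_I)\ge1/R,\qquad|y_I-y'_{I'}|\ge1/R,\qquad\operatorname{dist}_\infty(x_I,Z)\ge K^{-1/d}/R.$$
For such data, (3) with $n=1$ gives $\sigma\ge K^{-s/d}/\Lambda$. By Lemma B.1,
$$\mathbb E_F\Big[\mathbf 1_G\,\Gamma_F(x_I,x'_{I'})\prod_{M^-}\Gamma_F\Big]\le\Lambda K^{sk/d}\,\mathbb E_F\prod_{M^-}\Gamma_F.$$
Thus $P_\delta\psi\le o(1)+\Lambda K^{sk/d}P_\delta^-\psi$. The same inequality holds for the weak limits $P$ and $P^-$.

Under $P^-$, given the data and $M^-$, the edge $(I,I')$ is uniform over $(N-K+1)^2\ge N^2/4$ positions. A list of at most $K$ candidates contains it with probability at most $4K/N^2$. Therefore
$$\frac{\mathbb E|\hat M\cap M|}{K}=P\big((I,I')\in\hat M\big)\le o(1)+\frac{\Lambda K^{1+sk/d}}{N^2}=o(1).$$
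Since $\Pr(G)\to1$, some admissible decoder satisfies the same bound. This proves item 3. □
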